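# Optimal Tracking of Drifting Hyperplanes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the drift model of Crammer, Even-Dar, Mansour and Vaughan, a $d$-dimensional target hyperplane turns by an angle of at most $\gamma$ per step, apart from $K$ large shifts. An adversary picks each input distribution, subject only to the condition that hyperplanes within angle $\gamma$ disagree with probability at most $\lambda$. Those authors bounded the long-run error of the Modified Perceptron by $O((\lambda d)^{1/4}\sqrt{\lambda/\gamma})$ and left open whether $O(\sqrt{\lambda d})$ can be reached efficiently. Later work came within a logarithmic factor when every input is drawn from the uniform distribution. We answer the question in the full model. We give a polynomial-time algorithm that predicts with a single hyperplane, knows none of $\lambda,\gamma,K,T$, and has expected average error over $T$ steps
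$$O\left(\sqrt{\lambda d}+\frac{(K+1)d}{T}\ln\Big(e+\frac{\lambda T}{\gamma (K+1)d}\Big)\right)$$
against a fully adaptive adversary. Capped at 1, this rate is optimal up to an absolute constant for all values of the parameters. We also determine the worst-case rate of the Modified Perceptron, which is polynomially larger.

## 1 Introduction

In online classification, examples arrive one at a time, and the learner must guess each label before it is shown. A fraud detector, for instance, has to rule on a transaction before anyone knows whether it was honest. Two things tend to change while such a system runs. The correct rule moves a little every day and occasionally jumps, and the mix of inputs can change abruptly even when the rule does not.

Crammer, Even-Dar, Mansour and Vaughan [5] proposed a model with both kinds of change. For hyperplanes in $\mathbb R^d$, the target turns by at most $\gamma$ per step, except at $K$ shifts. The adversary chooses a new input distribution at every step. The only restriction is that it be *$\lambda$-good*: hyperplanes within angle $\gamma$ must disagree with probability at most $\lambda$. The ratio
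$$\kappa=\pi\lambda/\gamma\ \ge 1$$
measures the adversary's freedom. The uniform distribution already satisfies the restriction at $\kappa=1$, while a large $\kappa$ allows inputs to concentrate near a decision boundary.

The main theorem of [5] (Theorem 10 there) bounds the average error of the Modified Perceptron by $O((\kappa^2\lambda d)^{1/4})$, provided that $T\gg (K+1)/\gamma$ and the times of the shifts are fixed in advance. Its authors left open whether an efficient algorithm can achieve $O(\sqrt{\lambda d})$.

We show that one can, and we determine the minimax error of the problem. Let
$$R=\sqrt{\lambda d}+\frac{(K+1)d}{T}\ln\Big(e+\frac{\kappa T}{(K+1)d}\Big).\tag{1}$$
Theorem 9 gives a randomized polynomial-time algorithm with average error $O(R)$, in expectation and with high probability. The exponent of $\lambda d$ improves from $1/4$ to $1/2$, and $\kappa$ disappears from the long-run rate. The shifts may be chosen adaptively, and nothing has to be tuned. Theorem 10 shows that every algorithm, efficient or not, has error $\Omega(\min\{1,R\})$.

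A change of algorithm is necessary. Theorem 8 shows that for $d\ge5$ and $\gamma\le\lambda$, the worst-case long-run error of the Modified Perceptron is $\Theta(\min\{1,(\kappa\lambda d)^{1/3}\})$. For $\gamma=\lambda^2$ this is a constant, however small $\lambda$ is.

Our main tool is a mistake bound for arbitrary sequences of examples. It charges a moving comparator $O(d\ln(1+r/\sqrt d))$ mistakes for a move of $r$ margin units. The cost $\sqrt d\,r$ of a short move gives the first term of (1), and the logarithmic cost of a long move gives the second.

## 2 Related Work

Helmbold and Long [10] studied a fixed input distribution under which consecutive targets disagree with probability at most $\Delta$. The optimal error for hyperplanes in that setting is of order $\sqrt{\Delta d}$ [10, 17], while the efficient algorithm of [10] achieves $\tilde O(d\sqrt\Delta)$. Ma, Cao, Diakonikolas and Diakonikolas [19] recently gave efficient algorithms for data with a margin, including data with Massart noise. Without noise, their error for margin $\sigma$ is $\tilde O(\sqrt\Delta\,\sigma^{-3/2})$. All of these results need the input distribution to be fixed or to change slowly in total variation. That assumption is incomparable with $\lambda$-goodness.

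The closest improvement on [5] is due to Hanneke, Kanade and Yang [9]. For the uniform distribution and a target sequence fixed in advance, their polynomial-time algorithm has error $O(\sqrt{\Delta d\log(1/\delta)})$ with probability $1-\delta$ at a given time. Its expected average error is $O(\sqrt{\Delta d\log(1/(\Delta d))})$. This setting is a special case of the present one, with $\kappa=1$, $K=0$ and $\lambda=\Delta$. Our guarantee concerns the average error rather than the error at a given time. We know of no earlier improvement on [5] for adversarially chosen $\lambda$-good distributions.

For arbitrary inputs, Herbster and Warmuth [11] and Cavallanti et al. [4] proved tracking bounds in terms of a surrogate loss and the movement of the comparator. Our Theorem 7 is of this type. For a fixed target and smoothed inputs, Block and Simchowitz [2] obtained logarithmic mistake bounds by cutting planes. Under a weaker directional condition, which resembles $\lambda$-goodness, they obtained polynomial bounds for the Perceptron.

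Several ingredients of our algorithm are known. Learning a hyperplane by cutting planes or by a center of gravity appears in Maass and Turán [20] and Gilad-Bachrach et al. [8]. Bertsimas and Vempala [1] found the center by averaging random samples. Foster et al. [7] used log-concave exponential weights to obtain a logarithmic dependence on the comparator's norm. Raising a posterior to a power below one is a classical way of forgetting [14].

Our smoothing step is a Moreau envelope in one direction. It is similar in spirit to the enlarged version spaces of Liu, Paes Leme and Schneider [16]. It is also related to the covariance floor with which Li et al. [15] control comparator movement for Gaussian weights and exp-concave losses. What we add is the particular update and the potential function of Section 4, which handle drift and shifts at every scale at once.

## 3 The Model of Drift

We use the realizable setting of [5]. Let $d\ge2$ and $\gamma\in(0,\pi/2)$. Inputs and targets are unit vectors in $\mathbb R^d$. We write $\theta(u,u')$ for the angle between two nonzero vectors, and set $\mathrm{sign}(0)=1$.

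**Definition 1 ([5])** *A distribution $D$ is **$\lambda$-good** if $\Pr_{x\sim D}(\mathrm{sign}(u\cdot x)\ne\mathrm{sign}(u'\cdot x))\le\lambda$ whenever $\theta(u,u')\le\gamma$.*

A uniformly random pair at angle $\gamma$ disagrees on any fixed $x$ with probability $\gamma/\pi$. Hence $\lambda$-good distributions exist only if $\lambda\ge\gamma/\pi$, and in that case the uniform distribution is one. We allow the whole range $\gamma/\pi\le\lambda\le1$.

At each time $t=1,\dots,T$ the learner chooses a hypothesis. The adversary sees it, along with everything that has happened so far, and chooses a $\lambda$-good distribution $D_t$ and a target $u_t$. A point $x_t\sim D_t$ is drawn, the hypothesis predicts its label, and $y_t=\mathrm{sign}(u_t\cdot x_t)$ is revealed. At most $K$ indices $t<T$ may have $\theta(u_t,u_{t+1})>\gamma$, where $0\le K<T$. We write $M$ for the number of mistakes, so the average error is $M/T$. All hidden constants are absolute.

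The upper bounds use $\lambda$-goodness only through the following version of Lemma 8 of [5].

**Lemma 2** *If $D$ is $\lambda$-good, $\|u\|=1$ and $b>0$, then $\Pr_{x\sim D}(|u\cdot x|\le b)\le 7(\kappa b\sqrt d+\lambda)$.*

**Proof:** Let $u'=u+bg$ with $g\sim N(0,I_d)$. If $|u\cdot x|\le b$, then $u$ and $u'$ disagree on $x$ with probability at least $\Pr(N(0,1)>1)>1/7$.

On the other hand, cutting the arc from $u$ to $u'$ into pieces of length at most $\gamma$ shows that their region of disagreement has weight at most $\lambda(\theta(u,u')/\gamma+1)$. We have $\theta(u,u')\le\pi b\|g\|$ and $\mathrm E\|g\|\le\sqrt d$, so the expected weight is at most $\kappa b\sqrt d+\lambda$. Comparing the two estimates proves the lemma. ■

The lower bounds use the following distributions. Let $W$ be a subspace with orthogonal projection $\Pi$, let $k\ge1$, and put $A=I-(1-1/k)\Pi$. Let $D_{W,k}$ be the law of $Ag/\|Ag\|$ for $g\sim N(0,I_d)$. Then
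$$\Pr_{x\sim D_{W,k}}\big(\mathrm{sign}(u\cdot x)\neq\mathrm{sign}(u'\cdot x)\big)=\frac{\theta(Au,Au')}{\pi}\le\frac{k\,\theta(u,u')}{\pi}.\tag{2}$$
The inequality holds because the map $u\mapsto Au/\|Au\|$ multiplies speeds on the sphere by at most $\|A\|/\|Au\|\le k$. Thus $D_{W,k}$ is $(k\lambda/\kappa)$-good. When $W$ is spanned by a unit vector $c$, we write $D_{c,k}$.

## 4 A General Mistake Bound

In this section the unit vectors $x_t$ and the labels $y_t$ are arbitrary and may be chosen adaptively.

The algorithm maintains a convex function $F$ on $\mathbb R^d$. Let $\mu_F$ be the distribution with density proportional to $e^{-F}$. Call $w$ a *center* of $F$ if every closed halfspace containing $w$ has $\mu_F$-mass at least $1/5$. Set
$$\rho=\frac{12d}{12d+1},\qquad \ell(a)=\frac{\max\{0,10-a\}^2}{50}.$$
Note that $1/(13d)\le1-\rho\le\ln(1/\rho)\le1/(12d)$. The loss $\ell$ is convex and nonincreasing, with $\ell(0)=2$ and $\ell(10)=0$.

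**The Tempered Centroid algorithm.** Start with $F(w)=\|w\|^2/2$. At the start and after each update, use fresh randomness to compute a nonzero vector $\hat w$ that is a center of $F$ with probability at least $7/8$. At time $t$, predict $\mathrm{sign}(\hat w\cdot x_t)$. After a correct prediction, change nothing. After a mistake, put $z=y_tx_t$ and replace $F$ by $F^+$, where
$$G(w)=\min_{s\in\mathbb R}\{F(w+sz)+12s^2\},\qquad \tilde F(w)=G(w)+\ell(w\cdot z),\qquad F^+=\rho\tilde F.\tag{3}$$

The middle step of (3) penalizes vectors that misclassify the example. The first step removes as much curvature in direction $z$ as the penalty adds, so $F$ never becomes sharp. Because it acts in only one direction, it increases the total mass by only a constant factor. The last step slowly forgets the past.

Call $F$ *regular* if it is convex, satisfies $F(w)\ge\nu\|w\|^2$ for some $\nu\in(0,1/2]$, and for every $w$ there is a vector $g$ with
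$$F(w+h)\le F(w)+g\cdot h+\|h\|^2/2\quad\text{for all }h.\tag{4}$$
A convex function satisfying (4) is differentiable, with $g=\nabla F(w)$. Its derivative along any line is 1-Lipschitz. The initial function is regular.

**Lemma 3** *If $F$ is regular with constant $\nu$, then $F^+$ is regular with constant $\nu/2$. Moreover $G\le F$, and for every $\beta>0$,*
$$\int e^{-\beta G}\le\frac{25}{24}\int e^{-\beta F}.$$

**Proof:** Taking $s=0$ gives $G\le F$. The function $G$ is a partial minimum of a jointly convex function, so $G$ and $F^+$ are convex. Also
$$G(w)\ge\nu\min_s\{\|w+sz\|^2+24s^2\}\ge\tfrac{24}{25}\nu\|w\|^2,$$
so $F^+(w)\ge(\nu/2)\|w\|^2$.

To check (4), fix $w$, let $s$ attain the minimum in (3), and put $g=\nabla F(w+sz)$. Then $g\cdot z=-24s$. Given $h$, let $b=(h\cdot z)/25$. Applying (4) to $F$,
$$\begin{aligned}G(w+h)&\le F(w+sz+h-bz)+12(s-b)^2\\&\le G(w)+g\cdot h+\tfrac12\|h-bz\|^2+12b^2\\&=G(w)+g\cdot h+\tfrac12\|h\|^2-\tfrac1{50}(h\cdot z)^2.\end{aligned}$$
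Since $\ell(a+a')\le\ell(a)+\ell'(a)a'+a'^2/50$, the function $\tilde F$ satisfies (4). Hence so does $\rho\tilde F$.

For the integral, fix a line $w_0+\mathbb Rz$ and let $\phi(a)=F(w_0+az)$. The map $\psi(a)=a+\phi'(a)/24$ is an increasing bijection of $\mathbb R$ with Lipschitz constant at most $25/24$. At the point $w_0+\psi(a)z$, the value $s=-\phi'(a)/24$ satisfies the first-order condition in (3). Hence $G(w_0+\psi(a)z)\ge\phi(a)$. Substituting $b=\psi(a)$ gives
$$\int e^{-\beta G(w_0+bz)}\,db\le\frac{25}{24}\int e^{-\beta\phi(a)}\,da.$$
Now integrate over $w_0\in z^\perp$. ■

Centers can be found by standard sampling methods. The proof of the next lemma is in the appendix.

**Lemma 4** *After $m$ updates, $\hat w$ can be computed by solving $\mathrm{poly}(d,m)$ convex quadratic programs, each with $O(d+m)$ variables and constraints. For rational inputs, the running time is polynomial in $d$, $m$ and the bit length of the examples.*

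We will repeatedly use one consequence of convexity. For $s\in(0,1]$ and any $v$, we have $F(v+s(w-v))-F(v)\le s(F(w)-F(v))$. A change of variables gives
$$\int e^{-s(F(w)-F(v))}\,dw\le s^{-d}\int e^{-(F(w)-F(v))}\,dw.\tag{5}$$

A natural potential for a comparator $v$ is the negative log-density of $\mu_F$ at $v$, but a long jump of $v$ can increase it enormously. We therefore let the analysis use a flatter density, at a price. For regular $F$ and integers $n\ge0$, define
$$\Psi_n(F,v)=\frac n{12}+\ln\Big((2\pi)^{-d/2}\int e^{-\rho^n(F(w)-F(v))}\,dw\Big),\qquad \Psi(F,v)=\min_{n\ge0}\Psi_n(F,v).$$
With $f=F-\min F$, we can write
$$\Psi_n(F,v)=\frac n{12}+\rho^nf(v)+V_n,\qquad V_n=\ln\Big((2\pi)^{-d/2}\int e^{-\rho^nf}\Big).\tag{6}$$

If $w_*$ minimizes $F$, then (4) gives $f(w)\le\|w-w_*\|^2/2$, so $V_n\ge0$. Thus the minimum defining $\Psi$ is attained, and $\Psi\ge0$. Applying (5) to $\rho^nF$ at $w_*$ gives $V_{n+1}\le V_n+1/12$. For the initial function, $\Psi(F,0)=0$.

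**Lemma 5** *For regular $F$ and all $v,v'\in\mathbb R^d$,*
$$\Psi(F,v')\le\Psi(F,v)+9d\ln\big(1+\|v'-v\|/\sqrt d\big).$$

**Proof:** Let $n$ attain $\Psi(F,v)$. From $\Psi_n(F,v)\le\Psi_{n+1}(F,v)$ and (6) we get $(1-\rho)\rho^nf(v)\le1/6$. Hence $\rho^nf(v)\le3d$. Taking $h=-\nabla F(v)$ in (4) gives $\|\nabla F(v)\|^2\le2f(v)$, so $\rho^n\|\nabla F(v)\|\le\sqrt{6d}$.

Let $\xi=\|v'-v\|/\sqrt d$. By (4),
$$\rho^nf(v')\le\rho^nf(v)+d(\sqrt6\,\xi+\xi^2/2)\le\rho^nf(v)+3d\max\{\xi,\xi^2\}.$$
By (6), for every integer $j\ge0$,
$$\Psi_{n+j}(F,v')\le\Psi(F,v)+j/6+3d\rho^j\max\{\xi,\xi^2\}.$$

If $\xi\le1$, take $j=0$ and use $3\xi\le5\ln(1+\xi)$. If $\xi>1$, take $j=\lceil26d\ln\xi\rceil$, so that $\rho^j\xi^2\le1$. The increase is then at most $\frac{13}3d\ln\xi+\frac16+3d\le9d\ln(1+\xi)$. ■

**Lemma 6** *Let $F$ be regular and let $F^+$ be given by (3). For every $v$,*
$$\Psi(F^+,v)\le\Psi(F,v)+\ell(v\cdot z)+1/8.$$
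*If $\mu_F\{w:w\cdot z\le0\}\ge1/5$, the term $1/8$ can be replaced by $-1/24$.*

**Proof:** Let $n$ attain $\Psi(F,v)$. We have $\tilde F\ge G$ everywhere, and $\tilde F(v)\le F(v)+\ell(v\cdot z)$.

Suppose that $n\ge1$. Since $\rho^{n-1}F^+=\rho^n\tilde F$, Lemma 3 gives
$$\Psi_{n-1}(F^+,v)\le\Psi_n(F,v)-\tfrac1{12}+\ln\tfrac{25}{24}+\ell(v\cdot z).$$
As $\ln(25/24)\le1/24$, both claims follow.

Suppose instead that $n=0$, and let $\alpha=\mu_F\{w:w\cdot z\le0\}$. On this halfspace $\ell(w\cdot z)\ge2$ and $e^{-G}\ge e^{-F}$. Therefore
$$\int e^{-\tilde F}\le\int e^{-G}-(1-e^{-2})\int_{w\cdot z\le0}e^{-G}\le\Big(1+\frac1{24}-\frac{5\alpha}6\Big)\int e^{-F}.$$
Applying (5) to $\tilde F$ with $s=\rho$, we obtain
$$\Psi_0(F^+,v)\le\Psi_0(F,v)+\ell(v\cdot z)+\frac1{12}+\frac1{24}-\frac{5\alpha}6.$$
The last three terms sum to at most $1/8$, and to at most $-1/24$ if $\alpha\ge1/5$. ■

These two lemmas give the mistake bound. The comparators may have any norm, which is why the algorithm needs no tuning.

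**Theorem 7** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, the Tempered Centroid algorithm satisfies*
$$M\le1080\,d\sum_{t=1}^T\ln\Big(1+\frac{\|v_t-v_{t-1}\|}{\sqrt d}\Big)+120\sum_{t=1}^T\ell(y_t\,v_t\cdot x_t)+20\log_2\frac1\delta$$
*simultaneously for all $v_1,\dots,v_T\in\mathbb R^d$, where $v_0=0$.*

**Proof:** Let $B$ count the mistakes made while $\hat w$ is not a center. At any mistake $\hat w\cdot z\le0$, so the stronger conclusion of Lemma 6 applies whenever $\hat w$ is a center.

At each time $t$, first move the comparator from $v_{t-1}$ to $v_t$ by Lemma 5, and then apply Lemma 6 if there is a mistake. The potential starts at zero and ends nonnegative, so
$$M\le216\,d\sum_t\ln\Big(1+\frac{\|v_t-v_{t-1}\|}{\sqrt d}\Big)+24\sum_t\ell(y_t\,v_t\cdot x_t)+4B.\tag{7}$$

Let $b_i$ indicate that the $i$th computation of $\hat w$ takes place and fails to return a center. Each computed vector is used until its first mistake, so $B=\sum_{i\le M}b_i$. We have $\Pr(b_i=1\mid b_1,\dots,b_{i-1})\le1/8$ and $(9/8)^5<2$. Hence $2^{\sum_{i\le m}(b_i-1/5)}$ is a nonnegative supermartingale in $m$.

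By the maximal inequality, with probability at least $1-\delta$ this supermartingale never exceeds $1/\delta$. On that event $B\le M/5+\log_2(1/\delta)$. Substituting in (7) and rearranging proves the theorem. ■

## 5 Efficient Algorithms for Drifting Hyperplanes

We return to the model of Section 3. We first find the limits of the Modified Perceptron, and then show that the Tempered Centroid algorithm is optimal.

### 5.1 The Modified Perceptron

This algorithm [3] keeps a unit vector $w_t$, and on a mistake sets $w_{t+1}=w_t-2(w_t\cdot x_t)x_t$. On a mistake, therefore,
$$w_{t+1}\cdot u_t=w_t\cdot u_t+2|w_t\cdot x_t||u_t\cdot x_t|.\tag{8}$$
An adversary can stall it by making both factors small. The condition $\gamma\le\lambda$ below is the one assumed in [5].

**Theorem 8** *Let $K=0$ and $\eta=(\kappa\lambda d)^{1/3}$. Against every adversary, the Modified Perceptron has $\limsup_{T\to\infty}\mathrm E[M]/T\le30\eta$. If $d\ge5$ and $\gamma\le\lambda$, there is an adversary against which $\mathrm E[M]/T\ge\frac14\min\{1,\eta/5\}$ for every $T$.*

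**Proof:** For the upper bound, let $b=\eta/(\kappa\sqrt d)$. Drift lowers $w_t\cdot u_t$ by at most $\gamma$ per step. So by (8), at most $(2+\gamma T)/(2b^2)$ mistakes have both $|w_t\cdot x_t|>b$ and $|u_t\cdot x_t|>b$. By Lemma 2, the expected number of other mistakes is at most $14(\eta+\lambda)T$. The bound follows from $\gamma/(2b^2)=\pi\eta/2$ and $\lambda\le\eta$.

For the lower bound, let $\epsilon=\min\{1,\eta/5\}$ and $k=\kappa/(3\epsilon)$. Since $\kappa\ge\pi$, we have $k\ge1$. Write $\theta_t=\theta(w_t,u_t)$ and $\delta_t=\theta_t-\theta(w_{t+1},u_t)\ge0$. The adversary starts with $\theta_1=\pi/2$. After each step it turns the target away from $w_{t+1}$, so that
$$\theta_{t+1}=\min\{\pi/2,\ \theta_t-\delta_t+\gamma\}.$$

Let $W$ be a two-dimensional subspace containing $w_t$ and $u_t$, with projection $\Pi$. Let $U_t$ be the uniform distribution conditioned on agreement of $w_t$ and $u_t$, an event of probability at least $1/2$. The adversary plays
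$$D_t=\epsilon D_{W,k}+(1-\epsilon)U_t.$$
This is $\lambda$-good, because $\epsilon k\lambda/\kappa+2\lambda/\kappa\le(1/3+2/\pi)\lambda<\lambda$.

On a mistake, (8) gives
$$\|w_{t+1}-u_t\|^2\ge\|w_t-u_t\|^2-((w_t-u_t)\cdot x_t)^2\ge\|w_t-u_t\|^2(1-\|\Pi x_t\|^2).$$
So the chord $\|w_t-u_t\|=2\sin(\theta_t/2)$ shrinks by at most $\sqrt2\|\Pi x_t\|^2$. The derivative of $2\sin(\theta/2)$ is at least $1/\sqrt2$ on $[0,\pi/2]$, and hence $\delta_t\le2\|\Pi x_t\|^2$.

Only the component $D_{W,k}$ produces mistakes. Under it,
$$\mathrm E\|\Pi x\|^2\le\frac1{k^2}\,\mathrm E\frac{\|\Pi g\|^2}{\|g-\Pi g\|^2}=\frac2{k^2(d-4)}\le\frac{10}{k^2d}.$$
Therefore $\mathrm E[\delta_t]\le180\epsilon^3/(\kappa^2d)\le\gamma/2$.

Finally, $\theta_{t+1}-\theta_t+\delta_t$ is nonnegative, and it equals $\gamma$ whenever $\theta_{t+1}<\pi/2$. Summing over $t<T$ and using $\theta_T\le\theta_1$, the expected number of steps with $\theta_t<\pi/2$ is at most $T/2$. At every other step, a mistake has conditional probability $\epsilon/2$. ■

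### 5.2 The Optimal Rate

**Theorem 9** *Let $R$ be as in (1). There is an absolute constant $C$ such that, against every adaptive adversary and for every $\delta\in(0,1)$, the Tempered Centroid algorithm satisfies*
$$\frac MT\le C\Big(R+\frac{\ln(2/\delta)}T\Big)$$
*with probability at least $1-\delta$. Its expected average error is $O(\min\{1,R\})$.*

The two terms of $R$ have separate meanings. Drift costs $\sqrt{\lambda d}$ per step, whatever the value of $\gamma$. The start and each shift cost $d$ mistakes times a logarithm. The first term dominates once the average time between shifts is at least of order $\sqrt{d/\lambda}\,\ln(e+\kappa/\sqrt{\lambda d})$.

**Proof of Theorem 9:** Let $\epsilon=\max\{\sqrt{\lambda d},(K+1)d/T\}$, so that $\lambda\le\epsilon\le R$. Apply Theorem 7, with failure probability $\delta/2$, to
$$v_t=(\kappa\sqrt d/\epsilon)\,u_t.$$
That theorem holds for all comparator sequences simultaneously, so the targets and the times of the shifts may depend on the run.

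At time 1 and after each shift, $\|v_t-v_{t-1}\|/\sqrt d\le2\kappa/\epsilon$. At all other times this quantity is at most $\kappa\gamma/\epsilon=\pi\lambda/\epsilon$. Thus
$$d\sum_t\ln\Big(1+\frac{\|v_t-v_{t-1}\|}{\sqrt d}\Big)\le(K+1)d\ln\Big(1+\frac{2\kappa}\epsilon\Big)+\frac{\pi\lambda dT}{\epsilon}\le\pi RT.$$

Let $N$ count the times at which $|u_t\cdot x_t|\le10\epsilon/(\kappa\sqrt d)$. Since $y_tv_t\cdot x_t\ge0$, the loss $\ell(y_tv_t\cdot x_t)$ is at most 2 at these times. At all other times it is zero.

By Lemma 2, given the past and the adversary's current choices, time $t$ is counted with probability at most $70\epsilon+7\lambda\le77R$. Hence $\mathrm E[2^N]\le e^{77RT}$. By Markov's inequality, $N\le112RT+\log_2(2/\delta)$ with probability at least $1-\delta/2$.

Substituting these estimates in Theorem 7 proves the first claim. The second follows by integrating the tail, since $R\ge1/T$ and $M\le T$. ■

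By Lemma 4, the running time is polynomial in $d$, $T$ and the bit length of the examples. The cost per step can also be made independent of $T$. Suppose that some number $L\ge\ln(1+\pi/\gamma)$ is known, and restart the algorithm after every $\lceil2160dL\rceil$ mistakes. Since $\kappa/\epsilon\le\pi/\gamma$, Lemma 5 shows that each restart raises the potential by at most $9dL$. This adds at most $M/2$ to the right side of Theorem 7 for the comparators above, so the bound at most doubles. Each step then takes time polynomial in $d$, $L$ and the bit length.

The last theorem shows that no dependence in Theorem 9 can be improved. We prove it in the appendix.

**Theorem 10** *There is an absolute constant $c>0$ with the following property. For all $d\ge2$, $\gamma\in(0,\pi/2)$, $\lambda\in[\gamma/\pi,1]$ and $0\le K<T$, some randomized adversary forces $\mathrm E[M]/T\ge c\min\{1,R\}$ for every learning algorithm. This adversary chooses all targets and distributions before the first step.*

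The minimax expected average error is therefore $\Theta(\min\{1,R\})$, with or without a restriction to polynomial time. We have not optimized the constants or the polynomial, and an update is far more expensive than a Perceptron update. Whether the optimal rate is possible with $O(d)$ or $O(d^2)$ operations per step remains open.

## References

[1] D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 51(4), 2004.

[2] A. Block and M. Simchowitz. Efficient and near-optimal smoothed online learning for generalized linear functions. arXiv:2205.13056, 2022.

[3] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22, 1998.

[4] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile. Tracking the best hyperplane with a simple budget Perceptron. *Machine Learning*, 69, 2007.

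[5] K. Crammer, E. Even-Dar, Y. Mansour, and J. Wortman Vaughan. Regret minimization with concept drift. In *COLT*, 2010.

[6] M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38(1), 1991.

[7] D. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: The importance of being improper. In *COLT*, 2018.

[8] R. Gilad-Bachrach, A. Navot, and N. Tishby. Bayes and Tukey meet at the center point. In *COLT*, 2004.

[9] S. Hanneke, V. Kanade, and L. Yang. Learning with a drifting target concept. In *ALT*, 2015. arXiv:1505.05215.

[10] D. P. Helmbold and P. M. Long. Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 14(1), 1994.

[11] M. Herbster and M. Warmuth. Tracking the best linear predictor. *Journal of Machine Learning Research*, 1, 2001.

[12] R. Kannan, L. Lovász, and M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures & Algorithms*, 11(1), 1997.

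[13] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5), 1980.

[14] R. Kulhavý and M. B. Zarrop. On a general concept of forgetting. *International Journal of Control*, 58(4), 1993.

[15] Y. Li, W. Wu, H. Zhang, Q. Wang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.

[16] A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. arXiv:2003.01703, 2020.

[17] P. M. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37, 1999.

[18] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3), 2007.

[19] M. Ma, G. Cao, J. Diakonikolas, and I. Diakonikolas. Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149, 2026.

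[20] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, volume 1. MIT Press, 1994.

## A Additional Proofs

### A.1 Proof of Theorem 10

Put $p=d-1$. Entropy $H$ and mutual information $I$ are measured in nats. For each unit vector $c$, fix an orthonormal basis $e_1,\dots,e_p$ of $c^\perp$. A *random direction at $c$* is the unit vector $\zeta=p^{-1/2}\sum_i\sigma_ie_i$, where the $\sigma_i$ are independent uniform signs.

We need two lemmas. The first says that a label carries little information when the target is known to lie in a small cap. The second says that a learner with little information must err.

**Lemma 11** *Let $v$ be a fixed unit vector, and let $u$ be a random unit vector with $\theta(u,v)\le\phi$, where $\phi>0$. Let $x\sim D_{c,k}$ be independent of $u$, and let $y=\mathrm{sign}(u\cdot x)$. Then $H(y\mid x)\le4k\phi$.*

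**Proof:** We may assume $k\phi\le\pi/4$, since $H(y)\le\ln2$. Write $x=Ag/\|Ag\|$ and $g_0=g\cdot Av/\|Av\|$. By (2), the angle $\alpha=\theta(Au,Av)$ is at most $k\phi$. So $\tan\alpha\le b$, where $b=4k\phi/\pi$.

Given $u$, the label is the sign of $g_0+g'\tan\alpha$, where $g'$ is a standard normal variable independent of $g_0$. Hence
$$\Pr(y\ne\mathrm{sign}(g_0)\mid g_0)\le e^{-g_0^2/(2b^2)}.$$
A coin with bias $q$ has entropy at most $2\sqrt q$. Therefore
$$H(y\mid x)=H(y\mid g)\le H(y\mid g_0)\le2\,\mathrm E\,e^{-g_0^2/(4b^2)}\le2\sqrt2\,b\le4k\phi.\qquad\blacksquare$$

**Lemma 12** *Let $\zeta$ be a random direction at $c$, and let $S$ be a random variable with $I(\zeta;S)\le p/4$. Let $0<r\le1/k$, and let $x\sim D_{c,k}$ be independent of $(\zeta,S)$. Any prediction based on $(S,x)$ differs from $y=\mathrm{sign}((c+r\zeta)\cdot x)$ with probability at least $kr/18$.*

**Proof:** Let $m_i=\mathrm E[\sigma_i\mid S]$. By independence of the signs and Pinsker's inequality,
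$$I(\zeta;S)\ge\sum_iI(\sigma_i;S)\ge\frac12\sum_i\mathrm E[m_i^2].$$
Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $S$, drawn independently of $x$. Let $y'$ be the corresponding label of $x$. Then $\mathrm E[\zeta\cdot\zeta']=\frac1p\sum_i\mathrm E[m_i^2]\le1/2$. Since $\|\zeta-\zeta'\|\ge\|\zeta-\zeta'\|^2/2=1-\zeta\cdot\zeta'$, we get $\mathrm E\|\zeta-\zeta'\|\ge1/2$.

The vector $A(c+r\zeta)$ is proportional to $c+kr\zeta$, whose norm is $\sqrt{1+k^2r^2}\le\sqrt2$. An angle is at least the corresponding chord, so (2) gives
$$\Pr(y\ne y')\ge\frac{kr\,\mathrm E\|\zeta-\zeta'\|}{\sqrt2\,\pi}\ge\frac{kr}9.$$
Given $(S,x)$, the labels $y$ and $y'$ are independent and identically distributed. Any prediction therefore errs with probability at least $\Pr(y\ne y')/2$. ■

Both adversaries below ignore the learner, so we may assume that the learner is deterministic. We also use the following fact. If the inputs in a history $S=(x_s,y_s)_{s<t}$ are jointly independent of $\zeta$, then
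$$I(\zeta;S)\le\sum_{s<t}H(y_s\mid x_s).\tag{9}$$

**The cost of the start and the shifts.** We first construct a random target that stays fixed for $n$ steps. For $j\ge1$, let
$$r_j=256^{1-j},\qquad k_j=\min\{\kappa,1/r_j\},\qquad\epsilon_j=k_jr_j,\qquad n_j=\lceil p/(64\epsilon_j)\rceil.$$
The $\epsilon_j$ are nonincreasing, $\epsilon_1=1$, and $n_j\epsilon_j\le2p$. Let $J$ be the least index with $n_1+\dots+n_J\ge n$.

Fix a unit vector $c_1$. For $j\le J$, draw a fresh random direction $\zeta_j$ at $c_j$, and let $c_{j+1}$ be the normalization of $c_j+r_j\zeta_j$. The target is $u=c_{J+1}$, so $\theta(u,c_j)\le2r_j$ for all $j\le J+1$. Stage $j$ lasts $n_j$ steps, with the last stage cut short at time $n$. It uses the $\lambda$-good distribution $D_{c_j,k_j}$.

Consider a step of stage $j$, and condition on $\zeta_1,\dots,\zeta_{j-1}$. All inputs up to and including this step are then independent of one another and of $(\zeta_j,u)$. By Lemma 11 with $v=c_j$, a label from stage $i\le j$ contributes at most $8k_ir_j=8\epsilon_i256^{i-j}$ to (9). The information about $\zeta_j$ in the history is thus at most
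$$8\epsilon_j(n_j-1)+\sum_{i<j}8n_i\epsilon_i256^{i-j}\le\frac p8+\frac{16p}{255}\le\frac p4.$$

By Lemma 12, the prediction differs from the label given by $c_{j+1}$ with probability at least $\epsilon_j/18$. By (2), that label differs from the true one with probability at most $2k_jr_{j+1}/\pi\le\epsilon_j/256$. So every step of stage $j$ is a mistake with probability at least $\epsilon_j/20$.

If $\epsilon_J=1$, the expected number of mistakes is at least $n/20$. Otherwise $J\ge2$ and $\epsilon_J=\kappa256^{1-J}$. The first $J-1$ stages then contribute at least $(J-1)p/1280\ge Jd/5120$ expected mistakes. Also $n\le2pJ/\epsilon_J$, which gives
$$\ln(e+\kappa n/d)\le\ln(e+2J\cdot256^{J-1})\le7J.$$
In both cases the expected number of mistakes is $\Omega(\min\{n,\ d\ln(e+\kappa n/d)\})$.

Now run $K+1$ independent copies of this construction in succession, with $n=\lfloor T/(K+1)\rfloor$. Keep the last target and distribution for any remaining steps. This uses at most $K$ shifts and gives
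$$\frac{\mathrm E[M]}T=\Omega\Big(\min\Big\{1,\ \frac{(K+1)d}T\ln\Big(e+\frac{\kappa T}{(K+1)d}\Big)\Big\}\Big).\tag{10}$$

**The cost of drift.** Let $\lambda'=\min\{\lambda,1/p\}$, and now let $n=\lceil\frac14\sqrt{p/\lambda'}\rceil$. Either $n=1$ or $n\le\frac12\sqrt{p/\lambda'}$, so $\lambda'n\le1$.

Divide time into blocks of length $n$. At the start of a block, let $c$ be the previous target (any unit vector for the first block), and draw a fresh random direction $\zeta$ at $c$. At step $i$ of the block, the distribution is $D_{c,\kappa}$ and the target is the normalization of $c+(i\lambda'/\kappa)\zeta$. Consecutive targets are within angle $\lambda'/\kappa\le\gamma$, so there are no shifts.

Condition on everything before the block. By Lemma 11 and (9), the information about $\zeta$ before step $i\le n$ is at most
$$4\lambda'\sum_{s<i}s\le4\lambda'(n-1)^2\le p/4.$$
By Lemma 12, step $i$ is a mistake with probability at least $i\lambda'/18$. The expected average error in a complete block is therefore at least $\lambda'n/36\ge\sqrt{\lambda'p}/144$.

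If $T\ge n$, complete blocks cover at least half of the steps, and so
$$\mathrm E[M]/T=\Omega(\min\{1,\sqrt{\lambda d}\}).\tag{11}$$
If $T<n$, then $\sqrt{\lambda'p}\le\min\{1,p/T\}$, and the first adversary already achieves (11) by (10). Choosing the adversary with the larger of the two bounds proves the theorem. ■

### A.2 Proof of Lemma 4

We use three published facts.

(a) A convex quadratic program with rational data can be solved exactly in polynomial time [13].

(b) Let a convex body in $\mathbb R^n$ be given by a membership oracle, together with concentric balls of radii $r_0$ and $r_1$ that lie inside it and contain it, respectively. One can sample within total variation distance $\eta$ of its uniform distribution in time polynomial in $n$, $\ln(r_1/r_0)$ and $1/\eta$ [6, 12]. As is customary for these samplers, we suppress the truncation of real numbers to polynomially many bits.

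(c) One-dimensional marginals of a log-concave distribution are log-concave. A log-concave real random variable with mean 0 and variance 1 has density at most 1, and is nonpositive with probability at least $1/e$ [18, Section 5].

**Evaluating $F$.** Let $z_1,\dots,z_m$ be the vectors used in the updates. Unrolling (3) gives
$$F(w)=\min_{s\in\mathbb R^m}\Big\{\frac{\rho^m}2\Big\|w+\sum_is_iz_i\Big\|^2+\sum_{j=1}^m\rho^{m-j+1}\Big[12s_j^2+\ell\Big(\Big(w+\sum_{i>j}s_iz_i\Big)\cdot z_j\Big)\Big]\Big\}.$$
Since $\ell(a)=\min\{q^2/50:q\ge10-a\}$, evaluating $F$ is a convex quadratic program. So is finding a minimizer $w_*$, and (a) applies to both. By Lemma 3, $F(w)\ge2^{-m-1}\|w\|^2$. Taking $s=0$ shows that $F(0)\le2m$.

**Sampling from $\mu_F$.** Let $f=F-\min F$. For an integer $N\ge1$, consider the convex body
$$Q=\{(w,q)\in\mathbb R^d\times\mathbb R^N:\ \|q\|_\infty+f(w)/N\le1\}.$$
It contains the ball of radius $1/2$ about $(w_*,0)$. Each of its points has $\|w\|^2\le2^{m+1}(2m+N)$ and $\|q\|^2\le N$. So (b) applies with $\ln(r_1/r_0)=O(m+\ln(2N))$.

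The $w$-marginal of the uniform distribution on $Q$ has density proportional to $\max\{0,1-f/N\}^N$. This function lies between $e^{-f}(1-f^2/N)$ and $e^{-f}$. The marginal is therefore within total variation distance $\mathrm E_{\mu_F}[f^2]/N$ of $\mu_F$. By (5),
$$\mathrm E_{\mu_F}\big[e^{f/(2d)}\big]\le\big(1-\tfrac1{2d}\big)^{-d}\le2,$$
and hence $\mathrm E_{\mu_F}[f^2]\le8d^2$.

Take $n_0=576d$, $N=256d^2n_0$ and $\eta=1/(32n_0)$. Then $n_0$ independent runs of the sampler produce points whose joint law is within total variation distance $1/16$ of $n_0$ independent draws from $\mu_F$.

**Finding a center.** Let $\hat w$ be the average of these points. If it is zero, replace it by any unit vector. Under exact sampling this happens with probability zero.

Let $\bar w$ and $\Sigma$ be the mean and covariance of $\mu_F$. Under exact sampling,
$$\mathrm E\|\Sigma^{-1/2}(\hat w-\bar w)\|^2=d/n_0=1/576.$$
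By Markov's inequality, $\|\Sigma^{-1/2}(\hat w-\bar w)\|\le1/6$ with probability at least $15/16$. On this event, $\hat w$ is within $1/6$ of a standard deviation of the mean in every direction. By (c), every closed halfspace containing $\hat w$ then has mass at least $1/e-1/6>1/5$. Allowing for the sampling error, $\hat w$ is a center with probability at least $7/8$. ■
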